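# Ensemble-Specific Covariance Corrections in Ensemble Kalman Inversion for Smooth Nonlinear Problems: Iteration Complexity and Separation from Common Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman inversion can be accelerated by multiplying its sample covariances by a scalar factor, either common to all members or specific to each. We determine the worst-case order of complexity of the second strategy and separate it from the first. We consider the deterministic, discrete-time iteration with a fixed number $N\ge2$ of members and a forward map whose derivative is bounded and Lipschitz. Stationarity is measured on the affine hull of the initial ensemble, and no convexity is assumed.

We give explicit ensemble-specific factors that reach an $\varepsilon$-stationary point of the misfit in $O(\varepsilon^{-2})$ iterations, provided the initial ensemble is scaled to a spread of order $\varepsilon^2$. No inflation of the ensemble, added noise or extra forward evaluation is used. With a Tikhonov penalty, a variant attains the same order from any non-collapsed initial ensemble, with constants depending on that ensemble. From initial ensembles of small diameter, no choice of nonnegative factors improves on $\varepsilon^{-2}$ in the worst case.

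In contrast, for each affinely independent initial ensemble with $N\ge3$ and diameter at most one, there is a smooth forward map on which every sequence of common factors stalls forever. The gradient stays above a constant times $(\log(1+1/\lambda_0))^{-1/2}$, where $\lambda_0$ is the smallest nonzero eigenvalue of the initial covariance.

## 1 Introduction

Ensemble Kalman methods were developed for data assimilation [1] and are now widely used to calibrate models whose derivatives are unavailable. Given a forward map $\mathcal G:\mathbb R^n\to\mathbb R^m$ and data $d$, Ensemble Kalman Inversion (EnKI) [2] moves $N$ members so as to reduce the misfit

$$\Phi(u)=\tfrac12|d-\mathcal G(u)|^2 .$$

Here the noise covariance has been absorbed into $\mathcal G$ and $d$. An iteration costs $N$ forward evaluations, so the practical question is how many iterations are needed. The sample covariance serves both as a finite-difference stencil and as a preconditioner. Each standard update shrinks it, which can impair both roles before the problem is solved.

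Schillings and Stuart [3] described this collapse for linear problems in continuous time, and Chada et al. [4] added Tikhonov regularization. Weissmann [5] proved an algebraic rate for the nonlinear Tikhonov flow under strong convexity. The closest complexity result for nonconvex problems is due to Chada and Tong [6, Theorem 3.7]. They use a square-root scheme with a Tikhonov penalty, growing step sizes, additive inflation and more members than unknowns. For bounded iterates they obtain $|\nabla\Phi|\le\varepsilon$ within $\exp(O(\varepsilon^{-2}))$ iterations under the weakest inflation, and within roughly $\varepsilon^{-4}$ iterations for the best parameters.

Other remedies also add a mechanism to the Kalman update. Vernon et al. [7] use momentum, and Herty et al. [8] use inertia and repulsion. Che et al. [9] combine inflation with dropout, and Latz et al. [10] combine projection with noise. The last two works leave the initial subspace and prove geometric convergence for linear problems.

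Krishnanunni et al. [11] keep the Kalman update and only rescale the covariances inside it:

$$u^{(i)}_{k+1}=u^{(i)}_k+\alpha^{(i)}_kC_{up}\big(I+\alpha^{(i)}_kC_{pp}\big)^{-1}\big(d-\mathcal G(u^{(i)}_k)\big),\qquad \alpha_k^{(i)}\ge0. \tag{1}$$

Here $C_{up}$ and $C_{pp}$ are the current sample cross-covariance and output covariance. They call the scheme EnKI-MC (I) when the factor is common to all members, and EnKI-MC (II) when it is ensemble-specific, that is, depends on $i$. Both performed well in their nonlinear experiments. Their convergence theorem concerns EnKI-MC (I) for linear maps and assumes convergence of the uncorrected scheme. It concludes that the limit is a collapsed fixed point, which need not be stationary for $\Phi$. No convergence result is given for EnKI-MC (II).

In this work we ask what (1) can achieve on nonlinear problems when the factors are chosen as well as possible. The key observation is that unequal factors apply a rank-one update to the ensemble, of the kind used in quasi-Newton methods. They can therefore repair the geometry that the Kalman update destroys. Section 2 derives such factors, and Section 3 analyzes one update.

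The main results assume that $D\mathcal G$ is bounded and Lipschitz, and concern stationarity on the initial affine hull.

- Theorem 1 and Corollary 1 give $O(\varepsilon^{-2})$ iterations from an ensemble scaled to spread of order $\varepsilon^2$. They need no convexity, rank condition or regularization.
- Theorem 2 gives the same order without that scaling, under a coercivity condition that a Tikhonov penalty guarantees.
- Theorem 3 shows that common factors can stall forever, for affinely independent ensembles with $N\ge3$ and diameter at most one. Even when $D\mathcal G$ is uniformly injective, polynomially bounded common factors can need $\exp(c\varepsilon^{-2})$ iterations.
- Theorem 4 shows that, from initial ensembles of small diameter, the order $\varepsilon^{-2}$ is optimal among all schemes of the form (1).

## 2 Derivation of the Ensemble-Specific Correction

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For an ensemble with means $\bar u$ and $\bar{\mathcal G}$, define

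$$E=\tfrac1{\sqrt N}\big[u^{(i)}-\bar u\big]_{i=1}^N,\qquad Y=\tfrac1{\sqrt N}\big[\mathcal G(u^{(i)})-\bar{\mathcal G}\big]_{i=1}^N,\qquad r=d-\bar{\mathcal G},\qquad b=Y^Tr .$$

Then $C=EE^T$, $C_{up}=EY^T$ and $S:=C_{pp}=YY^T$. A subscript $k$ denotes the iteration, and $\Phi_k=\Phi(\bar u_k)$.

The increments in (1) lie in the range of $E$. All members therefore remain in the affine hull $\mathcal D$ of the initial ensemble, which we assume is not a single point. We identify $\mathcal D$ isometrically with $\mathbb R^\ell$, where $\ell\le N-1$. **All derivatives and covariances are taken on $\mathcal D$.** In particular $C_0$ is positive definite. If the initial ensemble affinely spans $\mathbb R^n$, then $\nabla\Phi$ is the full gradient.

**Assumption 1.** For all $u,u'\in\mathcal D$, we have $\|D\mathcal G(u)\|\le L$ and $\|D\mathcal G(u)-D\mathcal G(u')\|\le L|u-u'|$.

Two quantities will be tracked:

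$$P=\operatorname{tr}C^{-1},\qquad g=C^{-1}Eb .$$

The first measures how thin the ensemble is. The second is the regression estimate of $-\nabla\Phi(\bar u)$.

The following first-order calculation is only motivation. Write $\alpha^{(i)}=h+\sqrt N\,w_i$ with $\sum_iw_i=0$. Then one step of (1) gives

$$\bar u^+\approx\bar u+hEb,\qquad E^+\approx E-hEY^TY+(Eb)\,w^T .$$

The middle term is the usual contraction. The last term has rank one, and its left factor is the search direction. This is the structure of the BFGS update in product form [12, 13].

Choose $w=\kappa(I-E^TE/s)\,b$ with $\kappa,s>0$. The rank-one term then stretches the ensemble where its variance is below $s$ and compresses it where the variance is above $s$. It also changes $P$ by about $-2\kappa|g|^2$, up to a term of size $\kappa|b|^2/s$. Since $P$ stays positive, $g$ cannot remain large while $b$ remains small. This use of a trace is borrowed from the analysis of BFGS [14]. The idea that optimization steps can repair a sample set also appears in derivative-free trust-region methods [15].

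**Algorithm 1 (one iteration, with parameters $h,s,\tau>0$).**

1. Evaluate $\mathcal G$ at the $N$ members and form $E$, $Y$ and $b$.
2. Set
$$z=\sqrt N\,\frac{(sI-E^TE)\,b}{\tau^2+|b|^2},\qquad \alpha^{(i)}=h(1+z_i). \tag{2}$$
3. Update the members by (1).

Formula (2) uses only the Gram matrix $E^TE$, so it can be evaluated in the original coordinates.

**Remark 1.** To first order, $b_i>0$ means that member $i$ fits the data better than the mean does. In a thin ensemble, (2) thus gives larger factors to the better members. The factors in [11] were motivated by the opposite preference, and our upper bounds concern (2) only.

## 3 Non-Asymptotic Estimates for a Single Update

In Sections 3 and 4, $c$ denotes a positive constant that depends only on $N$ and $L$ and may change from line to line. Set

$$\theta=hs,\qquad \rho=\frac s\tau,\qquad \kappa=\frac{\theta}{\tau^2+|b|^2},\qquad w=\frac{hz}{\sqrt N}=\kappa\Big(I-\frac{E^TE}{s}\Big)b,\qquad R=h(I+hS)^{-1}.$$

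Throughout this section we impose Assumption 1 and

$$C\succ0,\qquad \|C\|\le4s,\qquad \rho\le\frac1{3\sqrt N},\qquad \theta\le\theta_0, \tag{H}$$

where $\theta_0=\theta_0(N,L)\le1/3$ is sufficiently small.

The columns of $E$ and of $Y$ sum to zero, so $\sum_iz_i=0$. We also have $\|Y\|_F^2\le L^2\operatorname{tr}C$ and $\|I-E^TE/s\|\le3$. Hence

$$\|Y\|^2\le cs,\quad h\|Y\|^2\le c\theta,\quad \kappa|b|^2\le\theta,\quad |w|\le3\kappa|b|,\quad |z|\le\tfrac32\sqrt N\rho\le\tfrac12 . \tag{3}$$

In particular the factors (2) are positive. Let $J=D\mathcal G(\bar u)$. Since $|u^{(i)}-\bar u|^2\le N\|C\|$, Taylor's theorem gives

$$Y=JE+\Delta,\qquad \|\Delta\|_F+|\bar{\mathcal G}-\mathcal G(\bar u)|\le c\|C\|\le cs. \tag{4}$$

Proposition 1 makes the expansion of Section 2 exact. Propositions 2, 3 and 4 then control the width of the ensemble, its thinness and the misfit. None of their constants depends on the condition number of $C$.

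**Proposition 1 (Decomposition of the update).** *There exist $f$, $\Xi$ and $\xi$ such that*

$$E^+=E\big(I-Y^TRY+(b+Y^Tf)w^T+Y^T\Xi\big),\qquad \bar u^+=\bar u+hE(b+\xi),$$

*with $|f|\le2h\|Y\||b|$, $\|\Xi\|_F\le c\rho h\|Y\|$ and $|\xi|\le c\theta|b|+cs$.*

*Proof.* Let $D_i=(I+\alpha^{(i)}S)^{-1}(I+hS)^{-1}$ and $D=(I+hS)^{-2}$. The resolvent identity gives

$$\alpha^{(i)}(I+\alpha^{(i)}S)^{-1}=R+hz_iD_i .$$

Since $Sr=Yb$, diagonalizing $S$ also gives

$$|(D_i-D)r|\le h|z_i|\,\|Y\||b|,\qquad |(D-I)r|\le2h\|Y\||b| .$$

The residual of member $i$ is $r-\sqrt NYe_i$. Thus $u^{(i)+}=u^{(i)}+EY^T\lambda^{(i)}$, where

$$\lambda^{(i)}=Rr+\sqrt N\big(-RYe_i+w_iDr+\zeta_i\big),\qquad \zeta_i=w_i(D_i-D)r-hz_iD_iYe_i .$$

As $|w_i||b|\le3\theta\le1$, we have $|\zeta_i|\le2h|z_i|\|Y\|$. The mean of the $\lambda^{(i)}$ is $Rr+\sqrt N\bar\zeta$. Both identities now follow with

$$f=(D-I)r,\qquad \Xi=[\zeta_i-\bar\zeta]_{i=1}^N,\qquad \xi=\big((I+hY^TY)^{-1}-I\big)b+\sqrt N\,Y^T\bar\zeta/h .$$

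The bounds follow from (3). ∎

**Proposition 2 (Estimation for the width).** *Let $s'=\max\{2s,\|C\|\}$. For every unit vector $x$,*

$$x^TC^+x\le s'-\tfrac12\big(s'-x^TCx\big)-\tfrac h2|C_{up}^Tx|^2+c\theta\rho^2s .$$

*Proof.* Put $y=E^Tx$, $v=Yy=C_{up}^Tx$ and $q=b\cdot y$. Define the nonnegative numbers

$$a_1=s'-|y|^2,\qquad a_2=\kappa q^2,\qquad a_3=h|v|^2 .$$

By Proposition 1, $x^TC^+x=|y+\eta|^2=s'-a_1+2y\cdot\eta+|\eta|^2$, where

$$\eta=-Y^TRv+(q+f\cdot v)\,w+\Xi^Tv .$$

The definition of $w$ gives

$$w\cdot y=\kappa\Big(1-\frac{s'}s\Big)q+\frac\kappa s(Eb)^T(s'I-C)x .$$

Apply the Cauchy–Schwarz inequality for the positive semidefinite matrix $s'I-C$. The last term has modulus at most $4\kappa|b|\sqrt{a_1}\le4\sqrt{\kappa\theta a_1}$. Since $2\le s'/s\le4$,

$$2q\,(w\cdot y)\le-2a_2+8\sqrt{\theta a_1a_2},\qquad |w\cdot y|\le\sqrt\kappa\,(4\sqrt{a_1}+3\sqrt{a_2}).$$

Proposition 1 and (3) give $\sqrt\kappa\,|f\cdot v|\le c\theta\sqrt{a_3}$ and $|w|^2\le9\kappa\theta$. For small $\theta_0$, the remaining terms therefore satisfy

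$$\begin{aligned}
-2v^TRv&\le-\tfrac32a_3,\\
2|f\cdot v||w\cdot y|&\le c\theta(a_1+a_2+a_3),\\
2|y\cdot\Xi^Tv|&\le c\rho\sqrt{s\theta a_3}\le\tfrac12a_3+c\theta\rho^2s,\\
|\eta|^2&\le c\theta(a_2+a_3).
\end{aligned}$$

Adding these estimates yields

$$x^TC^+x\le s'-(1-c\sqrt\theta)(a_1+a_2+a_3)+c\theta\rho^2s .$$

Choose $\theta_0$ so that $c\sqrt{\theta_0}\le1/2$. ∎

**Proposition 3 (Estimation for the thinness).** *We have $C^+\succ0$ and*

$$P^++\kappa|g|^2\le\big(1+c\theta(\rho^2+s)\big)P+ch .$$

*Proof.* Let $W=E^TC^{-1}$, so that $EW=I$, $\|W\|_F^2=P$ and $W^Tb=g$. By (4), the matrix $\tilde J=YW=J+\Delta W$ satisfies $\|\tilde J\|_F^2\le c(1+s^2P)$. Define

$$Z=\kappa|g|^2,\qquad F=h+h\|\tilde J\|_F^2+\theta\rho^2P .$$

Then $F\le ch+c\theta(\rho^2+s)P$, so it suffices to prove $P^+\le P-Z+cF$.

Proposition 1 gives $E^+=E(I-X)$, where

$$X=Y^TU-bw^T,\qquad U=RY-fw^T-\Xi .$$

Here $\|U\|\le ch\|Y\|$ and $\|X\|\le c\theta\le1/2$. Thus $(I-X)^{-1}W$ is a right inverse of $E^+$, and $C^+\succ0$.

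The pseudoinverse has the smallest Frobenius norm among all right inverses. Using $(I-X)^{-1}=I+X+X(I-X)^{-1}X$, we obtain

$$P^+\le\|(I-X)^{-1}W\|_F^2\le P+2\langle W,XW\rangle+6\|XW\|_F^2+2\|X^TW\|_F^2. \tag{5}$$

Next, $W^Tw=\kappa(g-Eb/s)$. The matrix $E^TC^{-1}E$ is an orthogonal projector, so $g\cdot Eb\le|b|^2$. Also $|Eb|^2\le4s|b|^2$ and $\kappa|b|^2/s\le h$. It follows that

$$g\cdot W^Tw\ge Z-h,\qquad |W^Tw|^2\le2\kappa(Z+4h).$$

From $UW=R\tilde J-f(W^Tw)^T-\Xi W$ we then get

$$\|UW\|_F^2\le ch\,(F+\theta^2Z).$$

The three terms in (5) can now be estimated:

$$\begin{aligned}
\langle W,XW\rangle&=\langle\tilde J,UW\rangle-g\cdot W^Tw\\
&\le h\|\tilde J\|_F^2+h^{-1}\|UW\|_F^2-Z+h\le-(1-c\theta^2)Z+cF,\\
\|XW\|_F^2&\le2\|Y\|^2\|UW\|_F^2+2|b|^2|W^Tw|^2\le c\theta(F+Z),\\
\|X^TW\|_F^2&\le2\|U\|^2\|\tilde J\|_F^2+2|w|^2|g|^2\le c\theta(F+Z).
\end{aligned}$$

Hence $P^+\le P-(2-c\theta)Z+cF$, which proves the claim for small $\theta_0$. ∎

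**Proposition 4 (Estimation for the gradient and the misfit).** *Write $\Phi=\Phi(\bar u)$. Then*

$$|g+\nabla\Phi(\bar u)|^2\le cs^2(\Phi+s)P. \tag{6}$$

*If in addition $\theta(1+\sqrt\Phi)\le\theta_0$, then*

$$\Phi(\bar u^+)\le\Phi-\tfrac h2|b|^2+c\theta s(1+\Phi+s). \tag{7}$$

*Proof.* Let $r_0=d-\mathcal G(\bar u)$, so that $\nabla\Phi(\bar u)=-J^Tr_0$. By (4),

$$\beta:=b+E^T\nabla\Phi(\bar u)=\Delta^Tr_0+Y^T(r-r_0),\qquad |\beta|^2\le cs^2(\Phi+s).$$

Since $g+\nabla\Phi(\bar u)=W^T\beta$, this proves (6).

For every $p$, Assumption 1 gives

$$\Phi(\bar u+p)\le\Phi+\nabla\Phi(\bar u)\cdot p+\tfrac12(L^2+L|r_0|)|p|^2 .$$

Take $p=hE(b+\xi)$, for which $|p|^2\le4\theta h|b+\xi|^2$. Then

$$\Phi(\bar u^+)\le\Phi-h(b-\beta)\cdot(b+\xi)+c\theta_0h|b+\xi|^2\le\Phi-\tfrac34h|b|^2+ch(|\beta|^2+|\xi|^2).$$

Inserting the bounds on $\beta$ and $\xi$, and using $hs^2=\theta s$, gives (7). ∎

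Proposition 3 bounds sums of $\kappa|g|^2$, and (7) bounds sums of $|b|^2$. We combine the two by the Cauchy–Schwarz inequality. Over any set of iterations with a common value of $\theta$,

$$\Big(\sum_k\theta|g_k|\Big)^2\le\Big(\sum_k\kappa_k|g_k|^2\Big)\Big(\sum_k\theta\,(\tau_k^2+|b_k|^2)\Big). \tag{8}$$

## 4 Non-Asymptotic Convergence Results for Nonlinear Inverse Problems

### 4.1 General smooth forward maps

Define the spread and the shape number of the initial ensemble by

$$\sigma=\|C_0\|^{1/2},\qquad \chi=\sigma^2\operatorname{tr}C_0^{-1}.$$

Rescaling the ensemble about its mean changes $\sigma$, but not $\chi$, $\Phi_0$ or $\mathcal D$.

**Theorem 1 (Convergence of EnKI-MC (II) with the correction (2)).** *Under Assumption 1, there are constants $0<c_0\le1\le c_1$, depending only on $N$ and $L$, with the following property. Suppose $\sigma\le c_0$. Run Algorithm 1 with $s=\sigma^2$, $\tau^2=\sigma^3$ and a constant $h$ such that $\theta=h\sigma^2\le c_0/\sqrt{1+\Phi_0}$. Then, for every $K\ge1$ with $T:=\theta K\le c_0/\sigma$,*

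$$\frac1K\sum_{k=0}^{K-1}|\nabla\Phi(\bar u_k)|\le c_1\frac{\sqrt{(1+\Phi_0)(\chi+T)}}{T}. \tag{9}$$

*Moreover, $|\alpha^{(i)}_k/h-1|\le\frac32\sqrt{N\sigma}$ for all $i$ and all $k<K$.*

*Proof.* Here $\rho^2=\sigma$ and $Ts\le T\sigma\le c_0$. For small $c_0$, both (H) and the condition of (7) hold at the start. Suppose they hold at all iterations before some $k\le K$. Propositions 2–4 give $C_k\succ0$ and, for small $c_0$,

$$\begin{aligned}
\|C_k\|&\le2s+cT\sigma s\le4s,\\
1+\Phi_k&\le e^{cTs}(1+\Phi_0)\le2(1+\Phi_0),\\
P_k&\le e^{cT\sigma}(P_0+chK)\le c(\chi+T)/s .
\end{aligned}$$

In particular $\theta(1+\sqrt{\Phi_k})\le2c_0\le\theta_0$. By induction, the hypotheses and these three bounds hold for all $k\le K$. The bound on the factors is then (3).

Summing Proposition 3 and (7) gives

$$\sum_{k<K}\kappa_k|g_k|^2\le\frac{c(\chi+T)}s,\qquad \sum_{k<K}\theta(\tau^2+|b_k|^2)=T\sigma^3+s\sum_{k<K}h|b_k|^2\le cs(1+\Phi_0).$$

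By (8), the average of $|g_k|$ is at most $c\sqrt{(1+\Phi_0)(\chi+T)}/T$. Finally, (6) and $s\le T^{-2}$ give

$$|g_k+\nabla\Phi(\bar u_k)|^2\le cs(1+\Phi_0)(\chi+T)\le c(1+\Phi_0)(\chi+T)/T^2 .$$

Adding the two bounds proves (9). ∎

**Corollary 1 (Iteration complexity).** *Let Assumption 1 hold and let $0<\varepsilon\le1$. Put $T_\varepsilon=\chi+2c_1^2(1+\Phi_0)\varepsilon^{-2}$, and rescale the initial ensemble about its mean so that $\sigma=c_0/(2T_\varepsilon)$. With $s$ and $\tau$ as in Theorem 1, some mean satisfies $|\nabla\Phi(\bar u_k)|\le\varepsilon$*

1. *within $O(\varepsilon^{-2})$ iterations, if $h=c_0\sigma^{-2}/\sqrt{1+\Phi_0}=O(\varepsilon^{-4})$;*
2. *within $O(\varepsilon^{-6})$ iterations, if $h=1$. In this case every factor used is $1+O(\varepsilon)$.*

*The implied constants depend only on $N$, $L$, $\Phi_0$ and $\chi$.*

*Proof.* Both choices of $h$ satisfy the hypotheses of Theorem 1. Take $K=\lceil T_\varepsilon/\theta\rceil$. Then $\chi\le T_\varepsilon\le T\le2T_\varepsilon=c_0/\sigma$, and the right side of (9) is at most $\varepsilon$. In the first case $\theta$ is independent of $\varepsilon$. In the second, $\theta=\sigma^2$ is of order $\varepsilon^4$. ∎

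**Remark 2.** The proof of Theorem 1 also bounds the gradient at the iterate with the smallest $|g_k|$ by the right side of (9). A good iterate can thus be identified without derivatives.

**Remark 3 (The initial spread).** Some restriction on $\sigma$ is unavoidable under Assumption 1 alone. Take two members at $\pm\sigma$ with $\sigma\le1$, and let $\mathcal G(u)=\sigma^2\sin(\pi u/\sigma)$ and $d=1$. Then $Y=0$, so no factors move the ensemble, although $|\nabla\Phi(0)|=\pi\sigma$. Theorem 1 reaches accuracy of order $\sqrt\sigma$, and we do not know whether order $\sigma$ is attainable. Shrinking an ensemble and compensating in the gain is a known device [16]. Theorem 3 shows that shrinking it by a polynomial factor is not enough with common corrections.

### 4.2 Initial ensembles of fixed size

If the data detect the widest directions of the ensemble, the Kalman update itself reduces the spread. The target accuracy then need not be fixed in advance.

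**Assumption 2.** There is $\gamma\in(0,1]$ such that, for every ensemble in $\mathcal D$ with $\|C\|\le2\|C_0\|$,

$$|C_{up}^Tx|\ge\gamma\,x^TCx\qquad\text{whenever }|x|=1\text{ and }x^TCx\ge\|C\|/2 .$$

This holds in two standard situations.

- *Tikhonov regularization, with any initial ensemble.* As in [4], let $\mathcal G(u)=(\mathcal G_0(u),Bu)$ with $|By|\ge\gamma|y|$ for all $y$. Then $C_{up}^Tx$ contains the block $BCx$.
- *A uniformly injective derivative, with $\|C_0\|\le\gamma^2/c$.* If $|D\mathcal G(u)y|\ge2\gamma|y|$ for all $u$ and $y$, then (4) gives $|C_{up}^Tx|\ge2\gamma|Cx|-c\|C\|^{3/2}$.

**Theorem 2 (Convergence without rescaling).** *Let Assumptions 1 and 2 hold. There are constants $A$ and $A'$, depending only on $N$ and $L$, with the following property. Let*

$$s_0=\|C_0\|,\qquad T_0\ge\frac8{\gamma^2},\qquad \hat\Phi=(1+\Phi_0+s_0)e^{As_0T_0},\qquad 0<\theta\le\frac{\theta_0}{1+\sqrt{\hat\Phi}} .$$

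*Run Algorithm 1 with*

$$s_{k+1}=(1-\theta/T_k)s_k,\qquad h_k=\theta/s_k,\qquad \tau_k^2=AT_ks_k^2 .$$

1. *If $T_k=T_0+\theta k/2$, then the factors grow like $k^2$, and for all $k\ge1$*
$$\min_{j\le k}|\nabla\Phi(\bar u_j)|\le Mk^{-1/2}.$$
2. *Suppose also that $|\nabla\Phi|^2\ge2\mu(\Phi-\inf_{\mathcal D}\Phi)$ on $\mathcal D$ for some $\mu>0$. If $T_k=T_0\ge A'/\mu$ for all $k$, then*
$$\Phi_k-\inf_{\mathcal D}\Phi\le M(1-\theta/T_0)^k .$$

*The constant $M$ depends only on $N,L,T_0,\theta,\Phi_0,s_0,\chi$, and in part 2 also on $\mu$.*

*Proof.* We fix $A\ge9N$, at least twice as large as the constants in Propositions 2–4. Note that $\rho_k^2=1/(AT_k)$.

In part 1, extend the formula for $T_k$ to $k=-1,-2$. Then $s_k=s_0T_{-2}T_{-1}/(T_{k-2}T_{k-1})$. In part 2, $s_k$ is geometric. In both cases

$$\sum_k\theta s_k\le2s_0T_0,\qquad s_kT_k\to0,\qquad \sum_k\theta/T_k=\infty .$$

*Step 1: the hypotheses persist.* We show by induction that $\|C_k\|\le2s_k$ and $1+\Phi_k+s_0\le\hat\Phi$. Positivity of $C_k$ is preserved by Proposition 3, so these bounds imply (H) and the condition of (7). The second bound propagates by (7) and the estimate for $\sum\theta s_k$.

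For the first bound, let $|x|=1$. If $x^TC_kx\le s_k$, then $2s_k-x^TC_kx\ge s_k\ge\gamma^2\theta s_k$. Otherwise Assumption 2 gives $h_k|C_{up}^Tx|^2\ge\gamma^2\theta s_k$. In either case Proposition 2 yields

$$\|C_{k+1}\|\le2s_k\Big(1-\frac{\gamma^2\theta}4+\frac\theta{T_k}\Big)\le2s_{k+1}.$$

*Step 2: the thinness is eventually controlled.* Put $\omega_k=s_kP_k/T_k$. Proposition 3 and $T_{k+1}\ge T_k$ give

$$\omega_{k+1}\le\Big(1-\frac\theta{2T_k}+c\theta s_k\Big)\omega_k+\frac{c\theta}{T_k}.$$

For large $k$ the bracket is at most $1-\theta/(4T_k)$, so $\limsup\omega_k\le4c$. Hence there is $k_0$, with the same dependence as $M$, such that

$$P_k\le cT_k/s_k\quad\text{and}\quad s_kT_k\le1\qquad\text{for all }k\ge k_0 .$$

The constant $c$ here still depends only on $N$ and $L$.

*Step 3: one block of iterations.* Fix $j\ge k_0$. Put $T=T_j$, $s=s_j$, $K=\lceil T/\theta\rceil$ and $\mathcal E_k=\Phi_k-\inf_{\mathcal D}\Phi$. Then $T\le\theta K\le2T$. For $j\le k\le j+K$ we have $T\le T_k\le2T$ and $e^{-4}s\le s_k\le s$. Summing Proposition 3 and (7) over $j\le k<j+K$ gives

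$$\sum_k\kappa_k|g_k|^2\le cT/s,\qquad \sum_k\theta(\tau_k^2+|b_k|^2)\le2s\,\mathcal E_j+c\hat\Phi s^2T^2 .$$

By (8) and (6),

$$\min_{j\le k<j+K}|\nabla\Phi(\bar u_k)|^2\le\frac{c\,\mathcal E_j}{T_j}+c\hat\Phi\,s_jT_j. \tag{10}$$

*Step 4: the two schedules.* In part 1, the right side of (10) is $O(1/j)$ and $K=O(j)$. This proves the claim for large $k$. Enlarging $M$ covers the remaining $k$.

In part 2, (7) gives $\mathcal E_{j+K}\le\mathcal E_k+c\hat\Phi s_jT_0$ for each $k$ in the block. Combining this with (10) and the gradient inequality,

$$\mathcal E_{j+K}\le\frac{c}{\mu T_0}\mathcal E_j+M's_j ,$$

where $M'$ has the same dependence as $M$. For $A'\ge2e^4c$ we obtain $\mathcal E_{j+K}/s_{j+K}\le\frac12\mathcal E_j/s_j+e^4M'$. Thus $\mathcal E_k/s_k$ is bounded. ∎

**Remark 4 (Related work on complexity).** The order $\varepsilon^{-2}$ is that of steepest descent [17] and of derivative-free Gauss–Newton methods that manage their sample points explicitly [18]. The results above show that the Kalman update attains it through its scalar factors alone.

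## 5 Lower Bounds for Multiplicative Covariance Corrections

As in the slow examples of [17], we use a long slope of small gradient. For $0<\varepsilon\le1/2$ define the planar curve

$$\Gamma(x)=\sqrt{3-2\sin(\varepsilon x)}\;(\cos x,\ \sin x).$$

Its derivatives up to order four are bounded uniformly in $\varepsilon$. Its radius is at least one, and $1\le|\Gamma'|^2\le6$. Therefore

$$\tfrac12|x-x'|^2\le|\Gamma(x)-\Gamma(x')|^2\le6|x-x'|^2\qquad\text{for }|x-x'|\le1. \tag{11}$$

The function $\frac12|\Gamma(x)|^2=\frac32-\sin(\varepsilon x)$ is $\varepsilon$-Lipschitz. Its derivative has modulus at least $\varepsilon/2$ whenever $|\varepsilon x|\le1$.

In this section $d=0$. We call a map *admissible* if it is $C^\infty$, has $\Phi(\bar u_0)\le2$, and satisfies Assumption 1 with a fixed, sufficiently large absolute constant $L$. In each result the map is chosen before the factors. The bounds therefore cover adaptive and randomized rules, and even rules that know the map.

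### 5.1 EnKI-MC (I): stagnation of common corrections

**Theorem 3.** *Let the initial members be affinely independent, with diameter at most one, and put $\lambda_0=\lambda_{\min}(C_0)$.*

1. *If $N\ge3$, there is an admissible map such that, for every sequence of common factors $\alpha_k\ge0$ and every $k\ge0$,*
$$|\nabla\Phi(\bar u_k)|\ge\frac1{6\sqrt{\log(1+1/\lambda_0)}} .$$
2. *If $N\ge2$ and $0<\varepsilon\le1/2$, there is an admissible map such that, for every sequence of common factors $\alpha_k\ge0$,*
$$|\nabla\Phi(\bar u_k)|<\varepsilon/2\quad\Longrightarrow\quad1+2\sum_{j<k}\alpha_j\ge\exp\Big(\frac1{4\varepsilon^2}\Big).$$
*The smallest singular value of its derivative has a positive lower bound that is independent of $\varepsilon$ and is unchanged by rescaling the ensemble.*

*Proof.* Let $\nu$ be the unit normal in $\mathcal D$ to the affine hull of $u_0^{(2)},\dots,u_0^{(N)}$, pointing towards $u_0^{(1)}$. Put $x(u)=\nu\cdot(u-\bar u_0)$. Let $Q$ be the orthogonal projector onto the complement of $u_0^{(1)}-\bar u_0$. Both maps have the form

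$$\mathcal G(u)=\big(\Gamma(x(u)),\ \psi(u)\big).$$

We will check that the following properties persist:

$$x(u^{(2)})=\dots=x(u^{(N)})=:x_2<x_1:=x(u^{(1)}),\qquad Q(u^{(1)}-\bar u_0)=Q(\bar u-\bar u_0)=0. \tag{12}$$

Write $\delta=x_1-x_2$ and $\hat x=(x_1+x_2)/2$. Initially $\delta_0\le1$ and $|\hat x_0|\le1/2$. With $v=(e_1-N^{-1}\mathbf 1)/\sqrt N$, (12) gives

$$\nu^TE=\delta v^T,\qquad QEv=0,\qquad |v|^2\le\tfrac14 .$$

*Part 1.* We first show that $|Q(u_0^{(j)}-\bar u_0)|^2\ge\lambda_0$ for $j\ge2$. Choose $l\ge2$ with $l\ne j$. Consider the affine function equal to $1$ at member $j$, to $-1$ at member $l$, and to $0$ at the others. It vanishes on the line through $u_0^{(1)}$ and $\bar u_0$. Its sample variance is $2/N\le1$, so its gradient has norm at most $\lambda_0^{-1/2}$. Hence member $j$ is at distance at least $\lambda_0^{1/2}$ from that line.

Fix a smooth $\varphi:\mathbb R\to[-1,1]$ with $\varphi(0)=1$ and $\varphi=-1$ on $[1,\infty)$. Set

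$$\psi(u)=\lambda_0\,\varphi\big(|Q(u-\bar u_0)|^2/\lambda_0\big),\qquad \varepsilon=\frac1{3\sqrt{\log(1+1/\lambda_0)}} .$$

Since $\lambda_0\le1$, we have $\varepsilon<1/2$ and the map is admissible. Initially $\psi=\lambda_0$ at the first member and $\psi=-\lambda_0$ at all others.

While these values and (12) hold, $\mathcal G$ takes only two values $G_1,G_2$ on the ensemble. Thus $Y=pv^T$ with $p=G_1-G_2$, and every increment is parallel to $Ev$. Since $QEv=0$, no $Qu^{(i)}$ changes, and neither do the values of $\psi$. The $x$-coordinates obey

$$x_i^+=x_i-\vartheta\,\delta\,\frac{p\cdot G_i}{|p|^2},\qquad \vartheta=\frac{\alpha|v|^2|p|^2}{1+\alpha|v|^2|p|^2}\in[0,1).$$

Moreover, $\frac12p\cdot(G_1+G_2)=\sin(\varepsilon x_2)-\sin(\varepsilon x_1)$. Consequently

$$\delta^+=(1-\vartheta)\delta,\qquad |\hat x^+-\hat x|\le\frac{\varepsilon\vartheta\delta^2}{|p|^2}, \tag{13}$$

and (12) persists. By (11),

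$$|p|^2\ge\tfrac12\delta^2+4\lambda_0^2\ge\tfrac14\delta(\delta+\lambda_0).$$

The total distance travelled is therefore bounded independently of the factors:

$$\sum_{k\ge0}|\hat x_{k+1}-\hat x_k|\le4\varepsilon\sum_{k\ge0}\frac{\delta_k-\delta_{k+1}}{\delta_k+\lambda_0}\le4\varepsilon\int_0^1\frac{dt}{t+\lambda_0}=\frac4{9\varepsilon}.$$

So $|\varepsilon x(\bar u_k)|\le\varepsilon+4/9<1$ for all $k$. Since $\nabla\psi(\bar u_k)=0$ by (12), we conclude that $|\nabla\Phi(\bar u_k)|\ge\varepsilon/2$.

*Part 2.* Take $\psi(u)=Q(u-\bar u_0)$. Then $|D\mathcal G(u)y|^2\ge(\nu\cdot y)^2+|Qy|^2$. This quadratic form is positive definite, and it depends neither on $\varepsilon$ nor on the scale of the ensemble.

Now $Y$ has the two blocks $pv^T$ and $QE$, where $p=\Gamma(x_1)-\Gamma(x_2)$. Since $QEv=0$, the matrix $S$ is block diagonal, and the two blocks contribute separately to (1). The first does not change $\psi$. The second does not change $x$, because $\nu^TEE^TQ=0$, and it replaces each $\psi(u^{(i)})$ by $(I+\alpha QCQ)^{-1}\psi(u^{(i)})$. Hence (12) persists and (13) holds.

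By (11) and (13),

$$|\hat x^+-\hat x|\le2\varepsilon\vartheta\le2\varepsilon\log\frac{\delta}{\delta^+},\qquad \frac1{\delta^+}=\frac{1+\alpha|v|^2|p|^2}{\delta}\le\frac1\delta+2\alpha .$$

Summing gives

$$|\varepsilon x(\bar u_k)|\le\tfrac12+2\varepsilon^2\log\Big(1+2\sum_{j<k}\alpha_j\Big).$$

Since $\psi(\bar u_k)=0$, a gradient below $\varepsilon/2$ requires the left side to exceed one. ∎

**Remark 5.** Consider the rescaled ensemble of Corollary 1, assumed affinely independent with $N\ge3$, and let $\varepsilon$ be small. It has $\lambda_0$ of order $\varepsilon^4$. Ensemble-specific factors equal to $1+O(\varepsilon)$ reach gradient $\varepsilon$ on every admissible map. Common factors of any size, run for any length of time, cannot guarantee a gradient below order $(\log(1/\varepsilon))^{-1/2}$. To guarantee accuracy $\varepsilon$ they need $\lambda_0$ to be exponentially small in $\varepsilon^{-2}$.

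The maps of part 2 satisfy Assumption 2 once the ensemble is smaller than a size independent of $\varepsilon$. Theorem 2 then solves them in $O(\varepsilon^{-2})$ iterations with factors of order $k^2$. Any fixed bounded or polynomially growing common schedule needs $\exp(c\varepsilon^{-2})$ iterations.

### 5.2 EnKI-MC (II): optimality of the order $\varepsilon^{-2}$

We use Jacobi's formula for least squares (see [19]). If a linear system has full column rank, its least-squares solution is the average of the solutions of its nonsingular square subsystems, weighted by their squared determinants.

**Theorem 4.** *For each $N\ge2$ there are $\delta_N,\varepsilon_N,c_N>0$ with the following property. Let the initial ensemble have diameter at most $\delta_N$, and let $0<\varepsilon\le\varepsilon_N$. There is an admissible map such that, for every choice of factors $\alpha_k^{(i)}\ge0$ in (1),*

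$$|\nabla\Phi(\bar u_k)|\ge\varepsilon/2\qquad\text{for all }k\le c_N\varepsilon^{-2}.$$

*Proof.* Take $\mathcal G(u)=\Gamma(x(u))$, where $x(u)=\nu\cdot(u-\bar u_0)$ for a unit vector $\nu$. Consider one update. Write $x_i=x(u^{(i)})$, $\Gamma_i=\Gamma(x_i)$ and $\delta=x_{\max}-x_{\min}$. If $\delta=0$ nothing moves, so assume $0<\delta\le\delta_N$. The constants in $O(\cdot)$ are absolute.

*Step 1: reduction to pairs and triples.* Let $p=C_{up}^T\nu$. Since $S$ is a $2\times2$ matrix,

$$x_i^+=x_i-\beta_i\cdot\Gamma_i,\qquad \beta_i=\frac{\alpha^{(i)}p+(\alpha^{(i)})^2\operatorname{adj}(S)p}{1+\alpha^{(i)}\operatorname{tr}S+(\alpha^{(i)})^2\det S}.$$

Thus $\beta_i$ is a convex combination of $0$, $p/\operatorname{tr}S$ and $S^{-1}p$. The last term is absent if $\det S=0$, because $p$ lies in the range of $S$.

Let $I$ range over the pairs and triples of members with distinct $x$-values. The vector $p/\operatorname{tr}S$ is the average over pairs $I=\{j,l\}$ of

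$$\beta_I=\frac{(x_j-x_l)(\Gamma_j-\Gamma_l)}{|\Gamma_j-\Gamma_l|^2},$$

with weights $|\Gamma_j-\Gamma_l|^2$. By Jacobi's formula, $S^{-1}p$ is the average over triples of the slope $\beta_I$ of the affine function that maps $\Gamma_j$ to $x_j$ for $j\in I$. Its weight is the squared determinant of the matrix with rows $(1,\Gamma_j^T)$.

Let $V_I$ be the product of the pairwise distances between the $x_j$ with $j\in I$. For a triple $\{j,l,t\}$, that determinant equals, in terms of divided differences,

$$\pm V_I\det\big(\Gamma[x_j,x_l],\ \Gamma[x_j,x_l,x_t]\big).$$

Since $\Gamma''=-\Gamma+O(\varepsilon)$, the second factor is $\frac12|\Gamma_j|^2+O(\varepsilon+\delta)$. It is bounded above and away from zero when $\varepsilon_N$ and $\delta_N$ are small. Together with (11), this shows that the weights of both pairs and triples are comparable to $V_I^2$.

*Step 2: each subset points to its own centre.* Let $\bar x_I$ be the mean of the $x_j$ with $j\in I$. In both cases $\beta_I\cdot\Gamma[x_j,x_l]=1$. For a triple we also have $\beta_I\cdot\Gamma[x_j,x_l,x_t]=0$. By (11) and the determinant bound, $|\beta_I|=O(1)$. Hence $\beta_I\cdot\Gamma'=1+O(\delta)$ on $[x_{\min},x_{\max}]$.

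For a pair, $\beta_I\cdot\frac12(\Gamma_j+\Gamma_l)=O(\varepsilon)$ because $\frac12|\Gamma|^2$ is $\varepsilon$-Lipschitz. Also $\frac12(\Gamma_j+\Gamma_l)=\Gamma(\bar x_I)+O(\delta^2)$. For a triple, Taylor expansion about $\bar x_I$ gives

$$\Gamma[x_j,x_l,x_t]=\tfrac12\Gamma''(\bar x_I)+O(\delta^2)=-\tfrac12\Gamma(\bar x_I)+O(\varepsilon+\delta^2).$$

In both cases $\beta_I\cdot\Gamma(\bar x_I)=O(\varepsilon+\delta^2)$. Therefore, for every member $i$,

$$x_i-\beta_I\cdot\Gamma_i=\bar x_I+O(\varepsilon+\delta^2). \tag{14}$$

*Step 3: the ensemble advances slowly.* Fix a member at $x_{\min}$. Replacing the lowest member of a subset by this one does not decrease $V_I$, and this operation is at most $N$-to-one. Subsets containing the fixed member thus carry a fraction of the total weight that is bounded below in terms of $N$, among pairs as well as among triples. For these subsets, $\bar x_I\le x_{\max}-\delta/3$.

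Average (14) and take $\delta_N$ small enough to absorb the $O(\delta^2)$ term. We obtain constants $a_N,a>0$ such that

$$x_i^+\le x_{\max}+\max\{0,\ a\varepsilon-a_N\delta\}.$$

The symmetric bound holds at $x_{\min}$. So the interval $[x_{\min},x_{\max}]$ does not grow when $\delta\ge a\varepsilon/a_N$. In all cases each endpoint moves outwards by at most $a\varepsilon$.

For small $\varepsilon_N$, the condition $\delta\le\delta_N\le1$ therefore persists, and $|x(\bar u_k)|\le1+a\varepsilon k$. It follows that $|\varepsilon x(\bar u_k)|\le1$ for $k\le1/(2a\varepsilon^2)$, which proves the theorem. ∎

## 6 Conclusion

A common multiplicative correction sets the length of the Kalman step, whereas ensemble-specific corrections also control the shape of the ensemble. For forward maps with bounded and Lipschitz derivative, the correction (2) uses this freedom to reach $\varepsilon$-stationarity on the initial affine hull in $O(\varepsilon^{-2})$ iterations. It requires either an initial spread of order $\varepsilon^2$ or the coercivity of Assumption 2. From initial ensembles of small diameter, no iteration of the form (1) has a better worst-case order. From the same ensembles, if they are affinely independent with $N\ge3$, common corrections can stall permanently.

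These are worst-case results for fixed $N$. The constants have not been optimized, those of Theorem 2 can grow exponentially with the initial variance, and the rule has not been tested numerically here. Two questions remain open: the gap between $\sigma$ and $\sqrt\sigma$ in Remark 3, and the sharp dependence of the complexity on $N$.
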